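# Inconsistency of Bayes Factors for the Degrees of Freedom in a Dirichlet Process Random Effects Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doss and Hobert (2010) use Bayes factors to choose the precision $M$ and the degrees of freedom $d$ in a random effects model based on a Dirichlet process centered at the $t_d$ family. We show that this method cannot in general be given a consistency guarantee for $d$. We assume that the $K$ studies have a common known variance, and that the true effects have a density with the tails of a $t_\nu$ distribution, $\nu>2$. For fixed $M$, we determine the limiting empirical distribution of the distinct effects under the posterior, and the exact exponential rate of the Bayes factors for $d$. The limiting distribution has tail index $(\nu-2)/3$. For all but finitely many $\nu$, the selected $d$ stays away from $\nu$ as $K\to\infty$, and for $\nu=3$ it is asymptotically at most $2/5$. The same selection occurs when $M$ is also estimated, provided that the true distribution is not exactly a $t$. For fixed $M$, we also show that the importance sampling estimate of these Bayes factors from a stationary chain needs $\exp\{K^{1/(\nu+1)-o(1)}\}$ iterations or more.

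*Key words and phrases:* Dirichlet process, empirical Bayes, importance sampling, meta-analysis, quantization

## 1 Introduction

When a parametric family for the random effects in a meta-analysis is in doubt, one can center a Dirichlet process at that family. For the $t$ family, this gives the model

$$\text{conditional on }\theta_i,\qquad Y_i\overset{\rm ind}{\sim}\mathcal N(\theta_i,1),\quad i=1,\dots,K,\tag{1.1a}$$

$$\text{conditional on }F,\qquad \theta_i\overset{\rm iid}{\sim}F,\quad i=1,\dots,K,\tag{1.1b}$$

$$\text{conditional on }\mu,\tau,\qquad F\sim\mathcal D_{M\,t_d(\mu,\tau^2)}.\tag{1.1c}$$

Here $\mu$ and $1/\tau^2$ are independent, with fixed proper normal and gamma priors. The value $d=\infty$ gives normal centering, and $M=\infty$ gives the parametric model. This is the model in Section 4 of Doss and Hobert (2010), with equal study variances.

Doss and Hobert choose $(M,d)$ by comparing the marginal likelihoods $m_{M,d}$. Let $\theta_{(1)},\dots,\theta_{(k)}$ be the distinct effects, and let $(M)_K=M(M+1)\cdots(M+K-1)$. The Radon–Nikodym derivative of the prior of $(\theta,\mu,\tau)$ under $(M,d)$ with respect to the prior under $(M_1,d_1)$ is

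$$\Big(\frac M{M_1}\Big)^k\,\frac{(M_1)_K}{(M)_K}\,\prod_{j=1}^k\frac{t_d(\mu,\tau^2)(\theta_{(j)})}{t_{d_1}(\mu,\tau^2)(\theta_{(j)})}\tag{1.2}$$

(Doss 2012). Its average along a Markov chain for $(M_1,d_1)$ estimates $m_{M,d}/m_{M_1,d_1}$.

Formula (1.2) fits the $t$ family to the distinct values only. If effects from a continuous distribution were observed without error, they would all be distinct, and the Bayes factors for $d$ would be the parametric ones. In (1.1) the effects are latent, so the posterior decides where the distinct values lie. We show that this changes the answer.

Throughout, the data follow (1.1a), and the effects are in truth iid from a distribution $F_0$ whose density satisfies

$$f_0(\theta)\sim A|\theta|^{-(\nu+1)}\quad\text{as }|\theta|\to\infty,\qquad A>0,\ \nu>2.\tag{1.3}$$

We write $P_0$ and $E_0$ for the law of the data and its expectation. The hyperparameters range over $[M_0,\infty]\times[d_0,\infty]$, where $M_0>0$ and $0<d_0\le 2/5$ are fixed.

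Let $\hat d$ maximize the marginal likelihood, either for a fixed finite $M$ or jointly with $M$. In the joint case, assume that $F_0$ is not exactly a $t$ distribution, which is the situation the Dirichlet process is meant for. We prove that $\hat d$ approaches the set of maximizers of a function $J$ that depends on $F_0$ only through $\nu$. This has the following consequences.

* If $2<\nu<8$, then $\hat d\le\max\{d_0,\,2(\nu-2)/(8-\nu)\}+o_P(1)$. For $\nu=3,4,5$ the bounds are $2/5$, $1$ and $2$.
* If $\nu$ is large and $M$ is fixed, the Bayes factor for normal centering against $t_\nu$ centering tends to infinity, even when $F_0$ is exactly $t_\nu$.
* There are at most finitely many $\nu>2$ for which $\hat d$ converges to $\nu$.

Inconsistency in other Dirichlet models was found by Diaconis and Freedman (1986) for a location parameter, and by Miller and Harrison (2013) for the number of components. Li et al. (2019) showed it for the tail index of a random mixture density, which is a different object from the hyperparameter $d$.

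The closest asymptotic results that we know concern finite or compactly supported mixtures. For data from a finite mixture, Hairault et al. (2022) bound the marginal likelihood, and Ascolani (2026) shows that the number of clusters grows logarithmically. Rajkowski (2019) obtains a variational limit for the most probable partition when the data are bounded. Donnet et al. (2018) give concentration rates under data-dependent hyperparameters. Here the number of clusters grows polynomially, and we need the marginal likelihood with its exact constant in the exponent. Even that leading term is free of $d$, so the Bayes factors must be extracted from the locations of the clusters.

Section 2 introduces a variational problem and uses it to bound the marginal likelihood. Section 3 contains the limit theorems and the lower bound on the run length. Section 4 locates the selected degrees of freedom, and Section 5 discusses the scope of the results.

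## 2 A Variational Problem and Bounds on the Marginal Likelihood

Put $p=\nu+1$ and $\kappa=(\nu-2)/3$, so that $p/3=1+\kappa$. Let $\phi$ be the standard normal density. The letters $c$ and $C$ denote positive constants that do not depend on $K$.

### 2.1 Approximating a Flat Density by a Discrete Normal Mixture

Let $H(v)=v-1-\log v$, and write $\langle\cdot\rangle$ for the average of a periodic function. Let $W$ be a nonzero periodic measure on $\mathbb R$ with finitely many atoms per period and no other mass. Let $n(W)$ be its number of atoms per unit length, and put $\mathcal E(W)=\langle H(W*\phi)\rangle$. For $r>0$ define

$$\Psi(r)=\inf_W\{n(W)+r\,\mathcal E(W)\},\qquad h(r)=\Psi(r)-r\Psi'(r),\tag{2.1}$$

where $\Psi'$ is the right derivative. The function $\Psi$ is concave and nondecreasing, so $0\le h\le\Psi$. The limit of the distinct values will be the measure $Q$, and the constant in the marginal likelihood will be $I$, where

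$$Q(dx)=h(|x|^{-p})\,dx,\qquad I=\int_{\mathbb R}\Psi(|x|^{-p})\,dx.\tag{2.2}$$

Part (a) of the next lemma is a form of the cube root law of quantization (see Graf and Luschgy 2000). The dimension count in part (b) adapts the trigonometric moment argument of Ma et al. (2024).

**Lemma 1** *(a) The ratio $\Psi(r)/r^{1/3}$ is nonincreasing, and $\Psi(r)\sim\frac32(r/12)^{1/3}$ as $r\to0$. (b) As $r\to\infty$, $\Psi(r)\sim(\log r)^{1/2}/(2\pi)$.*

**Proof** (a) Fix $W$, and let $\phi_t$ be the $\mathcal N(0,t)$ density. Let $e(t)$ be the minimum of $\langle H(u)\rangle$ over $u=W'*\phi_t$, where $W'$ has the same period as $W$ and is carried by its atoms. Normalizing $u$ to have $\langle u\rangle=1$ can only lower $\langle H(u)\rangle$. So the minimum is over a compact simplex of weights, it is attained, and $e$ is continuous.

At a minimizer, differentiation with respect to a positive weight at $\theta$ gives $\int\phi_t(x-\theta)u(x)^{-1}dx=1$. The inequality of Gross (1975) states that
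$$\int g\log g\,dN\le\frac t2\int \frac{g'^2}{g}\,dN$$
for a smooth probability density $g$ with respect to $N=\mathcal N(\theta,t)$. Apply it to $g=1/u$, multiply by the weight at $\theta$, and sum over one period. This gives
$$e(t)=-\langle\log u\rangle\le\tfrac t2\langle(u'/u)^2\rangle .$$
With the weights held fixed, the heat equation gives $\partial_t\langle H(u)\rangle=-\frac12\langle(u'/u)^2\rangle$. Hence the upper right derivative of $t\,e(t)$ is at most zero, and $e(t)\le\mathcal E(W)/t$ for $t\ge1$. Shrinking the line by the factor $\sqrt t$ gives $\Psi(t^{3/2}r)\le\sqrt t\,\{n(W)+r\mathcal E(W)\}$. This proves the monotonicity.

Let $\Delta(x)$ be the distance from $x$ to the nearest atom. A lattice with spacing and weights $w\ge\sqrt{2\pi}$ has $W*\phi\ge e^{-\Delta^2/2}$, so $\mathcal E(W)\le w^2/24$. For any $W$ and $0<\epsilon<1$,
$$W*\phi\le\epsilon^{-1/2}e^{-(1-\epsilon)\Delta^2/2}\,W*\phi_{1/\epsilon},\qquad\langle\Delta^2\rangle\ge\frac1{12\,n(W)^2}.$$
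Thus $\mathcal E(W)\ge(1-\epsilon)/\{24n(W)^2\}+\frac12\log\epsilon$. Optimizing the two bounds gives the limit at zero.

(b) By Poisson summation, the lattice with spacing and weights $1/n$ has $\mathcal E\le Ce^{-4\pi^2n^2}$ for $n\ge1$. This gives the upper bound.

For the lower bound, let $W$ have period $T$ and $m=nT$ atoms per period. Put $N=m+\lceil T\rceil$. The polynomials $\sum_{j=0}^{N-1}a_je^{2\pi ijx/T}$ that vanish at the atoms form a space of dimension at least $N-m$. Let $P$ be $1/N$ times the sum of the squared moduli of a basis of this space that is orthonormal for $\langle\cdot\rangle$. Then $0\le P\le1$ and $\langle P\rangle\ge1/(n+1)$. The frequencies of $P$ are at most $\xi=2\pi(n+1)$.

The function $g=\sum_{j\ge0}(-1/2)^jP^{(2j)}/j!$ satisfies $g*\phi=P$, and Bernstein's inequality gives $|g|\le e^{\xi^2/2}$. With $u=W*\phi$, we have $\langle gu\rangle=0$ and $\langle g\rangle=\langle P\rangle$. Hence $\langle|u-1|\rangle\ge e^{-\xi^2/2}/(n+1)$. Since $H(v)\ge H(1+|v-1|)$, Jensen's inequality gives
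$$\mathcal E(W)\ge\frac{e^{-4\pi^2(n+1)^2}}{4(n+1)^2},$$
and (b) follows. $\square$

By concavity, $r\Psi'(r)$ lies between $\{\Psi(\lambda r)-\Psi(r)\}/(\lambda-1)$ and $\{\Psi(r)-\Psi(r/\lambda)\}/(1-1/\lambda)$ for every $\lambda>1$. Lemma 1 therefore yields

$$h(r)\sim(r/12)^{1/3}\quad(r\to0),\qquad h(r)\sim\frac{(\log r)^{1/2}}{2\pi}\quad(r\to\infty).\tag{2.3}$$

In particular $0<I<\infty$, and the density of $Q$ has tails of exact order $|x|^{-1-\kappa}$.

**Lemma 2** *Let $r$ range over a compact subset of $(0,\infty)$, and let $T$ be a large integer. If $W\neq0$ is finitely supported and has $N$ atoms in $[0,T)$, then*
$$N+r\int_0^TH(W*\phi)\ge T\,\Psi(r)-C\sqrt T .$$

**Proof** Put $u=W*\phi$. We may assume that the left side is at most $T\Psi(r)$. Then $\int_0^Tu\le CT$, because $v\le2H(v)+2$. Choose unit intervals $[s-1,s]\subset[0,\sqrt T]$ and $[s',s'+1]\subset[T-\sqrt T,T]$, with integer endpoints, on each of which $u$ has integral at most $C\sqrt T$.

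We modify $W$ as follows. Replace all atoms to the left of $s-1$ by one atom at $s$ of weight $\sqrt{2\pi}\int_{s-1}^su$. This does not decrease $u$ on $[s,\infty)$, since
$$\phi(x-\theta)\le\phi(x'-\theta)e^{-(x-s)^2/2}\qquad(\theta\le x'\le s\le x).$$
Make the symmetric change on the right. Finally, add unit atoms at the integers of $[0,s]\cup[s',T]$.

For $\theta\ge s-1$ we have $\int_{-\infty}^s\phi(x-\theta)dx\le C\int_{s-1}^s\phi(x-\theta)dx$, and likewise on the right. So the new measure $W'$ has total mass at most $\int_s^{s'}u+C\sqrt T$. It has at most $N+C\sqrt T$ atoms. Moreover, $W'*\phi\ge u$ on $[s,s']$, and $W'*\phi\ge\phi(1/2)$ on the rest of $[0,T]$. The $T$-periodization $W''$ of $W'$ thus satisfies $T\mathcal E(W'')\le\int_s^{s'}H(u)+C\sqrt T$. Now apply (2.1). $\square$

### 2.2 Upper and Lower Bounds on the Marginal Likelihood

Let $f=F_0*\phi$ and $\rho=Kf$. By (1.3), $f(y)\sim A|y|^{-p}$ and $f(y)\asymp(1+|y|)^{-p}$. Let $\ell=\ell_K\to\infty$ with $\ell=O(\log K)$, and put

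$$L_0=(AK)^{1/p},\qquad L=L_0\,\ell^{-1/p}.\tag{2.4}$$

Then $\rho(Lx)\sim\ell|x|^{-p}$, uniformly for $x$ bounded away from zero. In Section 3, $\ell$ will be the logarithmic prior cost of one new distinct value.

For an integrable function $\alpha\ge0$, define

$$Z(\alpha)=e^K\sum_{\mathcal P}\prod_{B\in\mathcal P}(|B|-1)!\int\prod_{i\in B}\frac{\phi(Y_i-\theta)}{\rho(Y_i)}\,\alpha(\theta)\,d\theta,\tag{2.5}$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,K\}$. Let $\bar Z$ be the prior average over $(\mu,\tau)$ of $Z(\alpha)$, with $\alpha=M\,t_d(\mu,\tau^2)$. The partition formula for the Dirichlet process (Antoniak 1974; Lo 1984) reads

$$R_{M,d}:=\frac{m_{M,d}}{\prod_if(Y_i)}=\frac{K^Ke^{-K}}{(M)_K}\,\bar Z.\tag{2.6}$$

For $M\ge M_0$, the factor in front of $\bar Z$ lies between $K^{-CM}$ and $K^C$.

For a positive step function $b$ with finitely many steps, put
$$I(b)=\int b(x)\,\Psi\big(|x|^{-p}/b(x)\big)\,dx.$$
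For constant $b$, a change of variable gives $I(b)=b^{\nu/p}I$.

**Lemma 3** *Let $\mathcal A_K$ be nonrandom families of functions $\alpha$. Suppose that, for each $\delta>0$,*
$$\alpha(Lx)\le e^{-\ell(b(x)-o(1))}$$
*uniformly over $\alpha\in\mathcal A_K$ and $\delta\le|x|\le1/\delta$. Then for each $\epsilon>0$ there are events $G_K$ with $P_0(G_K)\to1$ such that, for large $K$ and all $\alpha\in\mathcal A_K$,*
$$E_0[Z(\alpha);G_K]\le\exp\Big\{-(I(b)-\epsilon)L\ell+C_0\int\alpha\log(2+\rho)\Big\}.$$
*The constant $C_0$ depends only on $F_0$.*

**Proof** By lowering $b$ slightly, we may drop the $o(1)$ from the hypothesis. For a positive integrable function $u$, put
$$\Lambda(u)=\sum_i\log\frac{u(Y_i)}{\rho(Y_i)}-\int u+K.$$
With $V=\int u$, we have $E_0e^{\Lambda(u)}=e^{K-V}(V/K)^K\le1$.

In (2.5), label the blocks, use $(n-1)!\le e\int_1^\infty w^{n-1}e^{-w}dw$, and then allow empty blocks. With $u=\sum_jw_j\phi(\cdot-\theta_j)$, this gives

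$$Z(\alpha)\le\sum_{k\ge1}\frac{e^k}{k!}\int_{(\mathbb R\times[1,\infty))^k}e^{\Lambda(u)}\prod_{j=1}^k\alpha(\theta_j)\,d\theta_j\,\frac{dw_j}{w_j}.\tag{2.7}$$

We first claim that, for any $T\ge3$ and $R>0$, there is a finite set $\mathcal Q$ of functions on $[0,T]$, each bounded away from $0$ and $\infty$, such that every normal mixture $u$ satisfies

$$\max_{q\in\mathcal Q}\int_0^T\{\log q-(q-1)u\}\ge\min\Big\{\int_1^{T-1}H(u),R\Big\}-1.\tag{2.8}$$

Take $C_1$ large. If $\int_0^Tu\ge C_1$, use $q=1/2$. If $\int_1^{T-1}u\le1/C_1$, use $q=C_1$ on $[1,T-1]$ and $q=1$ elsewhere. In the remaining case, the convex function $\log u(x)+x^2/2$ is bounded above on $[1/4,T-1/4]$ by Jensen's inequality, and it is bounded below at some point of $[1,T-1]$. So these functions are uniformly bounded and uniformly Lipschitz on $[1,T-1]$. There we take $q$ from a finite uniform net for the functions $1/u$, and we put $q=1$ elsewhere. This proves (2.8).

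Cover $\{\delta L\le|y|\le L/\delta\}$, apart from a set of bounded length, by disjoint intervals $D$ of length $T$ on which $b(y/L)$ has a constant value $b_D$. Let $r_D$ be a value of $|y/L|^{-p}$ on $D$, and let $N_D$ be the number of $\theta_j$ in $D$. On each $D$, apply (2.8) and Lemma 2 to $u/(\ell r_D)$, taking $r=r_D/b_D$ in Lemma 2. Put $q=1$ outside the intervals.

Choose $\delta$ small, then $T$ large, then $R$ large. We obtain a nonrandom family of $e^{O(L)}$ functions $q$ such that, for large $K$, every $u$ satisfies

$$\int\{\rho\log q-(q-1)u\}\ge(I(b)-\epsilon/2)L\ell-\ell\sum_Db_DN_D\tag{2.9}$$

for some $q$ in the family.

Let $a=1/(2+\rho)$. For large $K$ we have $a\le q/2$, and
$$\Lambda(u)=\Lambda((q-a)u)-\sum_i\log\{q(Y_i)-a(Y_i)\}+\int(q-1)u-\int au .$$
Two errors must be controlled. First, removing $a$ from the logarithms changes the sum by at most $C\sum_ia(Y_i)$, whose mean is $O(L_0)=o(L\ell)$. Second, on each $D$ the quantity
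$$\max_{q\in\mathcal Q}\Big|\sum_{Y_i\in D}\log q(Y_i)-\int_D\rho\log q\Big|$$
has mean $O(\sqrt\ell)$, so these quantities sum to $o_P(L\ell)$. Hence there are events $G_K$ with $P_0(G_K)\to1$ on which, for every $u$,
$$e^{\Lambda(u)}\le\exp\Big\{-(I(b)-\tfrac34\epsilon)L\ell+\ell\sum_Db_DN_D-\sum_jw_j\,(a*\phi)(\theta_j)\Big\}\sum_qe^{\Lambda((q-a)u)}.$$

The last sum has mean $e^{O(L)}$. Since $a*\phi\ge c/(2+\rho)$, we have
$$e\int_1^\infty e^{-w(a*\phi)}\frac{dw}w\le C_0\log(2+\rho).$$
Substitute in (2.7) and sum the exponential series. The intervals $D$ contribute $O(L\log\ell)$ to the exponent, because $\alpha e^{\ell b_D}\le1$ there. The rest of the line contributes at most $C_0\int\alpha\log(2+\rho)$. $\square$

The matching lower bound uses local moment matching near the origin, as in Ghosal and van der Vaart (2007) and Zhang (2009).

**Lemma 4** *Suppose that the nonrandom functions $\alpha=\alpha_K$ satisfy $\alpha(\theta)\ge\exp\{-(1+o(1))\ell-C\theta^2/(L\ell)^2\}$ uniformly in $\theta$. Then $\log Z(\alpha)\ge-(I+o_P(1))L\ell$.*

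**Proof** Split the line into regions $S$. For each region choose weights $w_j>0$ and disjoint intervals $E_j$, which we call windows. Put $\pi_j=\min(1,\int_{E_j}\alpha)$ and $u=\sum_jw_j\phi(\cdot-\theta_j)$. We claim that $\log Z(\alpha)\ge-\sum_S\mathrm{cost}(S)$, where
$$\mathrm{cost}(S)=\sum_j\log\frac{1+w_j}{\pi_j}+\Big(\sum_jw_j-\int_S\rho\Big)-\inf_{\theta_j\in E_j}\sum_{Y_i\in S}\log\frac{u(Y_i)}{\rho(Y_i)}.$$
To see this, keep in (2.5) only the partitions in which each block draws its observations from one region. Within a region, expand $\prod_iu(Y_i)$ as a sum over assignments of observations to windows, and average each $\theta_j$ over $E_j$ with density proportional to $\alpha$. Different assignments correspond to disjoint parts of (2.5). The claim follows because $w^ne^{-w}/(1+w)$ is at most $(n-1)!$ for $n\ge1$, and at most $1$ for $n=0$.

Fix a small $\delta>0$. We use three kinds of region.

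*The center.* Take $S=\{|y|<\delta L\}$. For integers $j$ with $|j|\le\delta L+\log K+1$, let $r_j=\max\{2,\rho(j)/\ell\}$ and $n_j=\lceil\log_2r_j\rceil$. The restriction of $KF_0$ to $[j,j+1)$ has mass at most $C\rho(j)$. By Gaussian quadrature, replace it by at most $n_j$ atoms in that cell with the same moments of order less than $n_j$. Divide the cell into $\lceil r_j\rceil$ equal windows, and combine atoms that share a window.

On the complex disc of radius 2 about $j+1/2$, we have $|\phi(y-z)|\le Ce^{-(y-j)^2/4}$. By Taylor expansion, the replacement and any movement within the windows change the mixture at $y$ by at most $C\rho(j)r_j^{-1}e^{-(y-j)^2/4}$. The omitted cells contribute at most $K\phi(\log K)\le1$ on $S$. Thus $|u-\rho|\le C\ell$ on $S$, with $C$ independent of $\delta$.

Since $\rho\ge c\ell\delta^{-p}$ on $S$, the last term of the cost is at most $C\ell\sum_{Y_i\in S}1/\rho(Y_i)$. This has mean at most $C\delta L\ell$. The first term is at most
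$$C\ell\sum_j\log^2r_j\le C\delta\log^2(1/\delta)\,L\ell.$$
The middle term is $O(\ell\log K)$, since apart from $o(1)$ it comes from effects within $\log K+2$ of $\pm\delta L$.

*The middle range.* Cover $\{\delta L\le|y|<L/\delta\}$ by intervals $D$ of length $T$, moving the outer endpoints by less than $T$, and define $r_D$ as before. Finitely many periodic measures suffice to attain every $\Psi(r_D)$ to within $\delta^2$. Translate the appropriate one to $D$, and keep its atoms within distance $\sqrt T$ of $D$. For $T$ large, the resulting measure $V$, with $N$ atoms, satisfies
$$N+r_D\Big(V(\mathbb R)-T-\int_D\log(V*\phi)\Big)\le T\{\Psi(r_D)+2\delta^2\}.$$
Use the weights of $\ell r_DV$, with windows of a sufficiently small fixed length. Each atom then costs $(1+o(1))\ell$. The sum over all $D$ of $\sum_{Y_i\in D}\log(V*\phi)(Y_i)$ has variance $O(L\ell)$. So the total cost of the middle range is at most $(I+C\delta+o_P(1))L\ell$.

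*The tails.* Divide the rest of the line into dyadic shells $\{xL\le|y|<2xL\}$. Divide each half of a shell into $\lceil Lx^{-\kappa}\rceil$ equal bins, whose width lies between $1$ and $x^{1+\kappa}$. Each bin is a region. An empty bin gets no atom and has negative cost. An occupied bin gets one atom of weight $\int_{\rm bin}\rho\le C\ell$, with the bin as its window. If it holds $n$ observations, it costs at most
$$C\ell+Cx^2/\ell^2+Cnx^{2+2\kappa}.$$
There are at most $C\delta^\kappa L+O_P(\log K)$ occupied bins. The second terms sum to at most $C\sum_{|Y_i|\ge L}Y_i^2/(L\ell)^2$, which has mean $O(L/\ell)$ because $\nu>2$. A shell holds on average $O(L\ell x^{-\nu})$ observations, and $2+2\kappa-\nu=-\kappa$. So the third terms have total mean at most $C\delta^\kappa L\ell$.

Since $\delta$ is arbitrary, Markov's inequality completes the proof. $\square$

## 3 The Distinct Values and the Limiting Bayes Factors

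We begin with some bounds that are uniform in the hyperparameters. Write $t_d(x)$ for the standard density. For $d'<d$, the derivative of $\log(t_d/t_{d'})$ has the sign of $x(1-x^2)$, so this ratio is largest at $|x|=1$. Uniformly in $d\in[d_0,\infty]$,

$$ce^{-Cx^2}\le t_d(x)\le C(1+|x|)^{-1-d_0},\qquad|(\log t_d)'(x)|\le C|x|.\tag{3.1}$$

By unimodality, $\alpha=Mt_d(\mu,\tau^2)$ also satisfies $\alpha(\theta)\le M/(2|\theta-\mu|)$.

Given an interval of values of $M$, form a grid in which successive values of $M$, up to $K^2$, and successive values of $t_d(1)$ have ratio $1+1/K$. By (1.2), the prior for any $(M,d)$ is at most $e^2$ times the prior for the nearest grid point below it. This includes all $M\in[K^2,\infty]$, because $\prod_{i<K}(1+i/K^2)\le e$. The grid has at most $K^C$ points. Consequently, a uniform bound on the $E_0$-expectation of $R_{M,d}$, or of the part of it coming from a given event, holds for the supremum over $(M,d)$ at the cost of a factor $K^C$. The same is true of $\bar Z$ for $M\le K^2$. We call this the grid argument.

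### 3.1 The Distribution of the Distinct Values

Let $\mathcal M_K\subset[M_0,\infty)$ be nonrandom intervals such that

$$\log(L_0/M)\sim\ell\quad\text{and}\quad M\log K=O(L\ell),\qquad\text{uniformly over }M\in\mathcal M_K.\tag{3.2}$$

A fixed $M$ satisfies this with $\ell=\log L_0$. When $M$ is estimated, we will use $\ell=\log\log K$.

Call a sequence of events *negligible* if the following holds for every $\beta<1/p$. With $P_0$-probability tending to one, the posterior probability of the event is at most $\exp(-K^\beta)$ for all $(M,d)\in\mathcal M_K\times[d_0,\infty]$. Define
$$Q_K=\frac1L\sum_{j=1}^k\delta_{\theta_{(j)}/L}.$$

**Theorem 1** *Assume (1.3) and (3.2). Let $\psi$ be continuous, with $|\psi(x)|\le C(1+|x|^\gamma)$ for some $0\le\gamma<\kappa$. For every $\eta>0$, the event $|\int\psi\,dQ_K-\int\psi\,dQ|>\eta$ is negligible. Moreover, uniformly over $\mathcal M_K\times[d_0,\infty]$,*

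$$\log R_{M,d}=-(I+o_P(1))L\ell+O(M\log K).\tag{3.3}$$

**Proof** The set $\{|\mu|\le1,\ L\ell\le\tau\le2L\ell\}$ has prior probability at least $K^{-C}$. On it, by (3.1) and (3.2), all the functions $\alpha$ exceed a single function to which Lemma 4 applies. Thus $\log\bar Z\ge-(I+o_P(1))L\ell$ uniformly.

Write $\bar Z(E)$ for the part of $\bar Z$ coming from an event $E$. By the grid argument and Markov's inequality, $E$ is negligible if

$$E_0[\bar Z(E);G_K]\le e^{-(I+c)L\ell}\tag{3.4}$$

uniformly in $(M,d)$, for some events $G_K$ with $P_0(G_K)\to1$.

*Location and scale.* By (2.6), $E_0\bar Z(E)$ is at most $e^{CL\ell}$ times the probability of $E$ under model (1.1). Hence the events $|\mu|>L^{.9}$ and $\max_i|Y_i-\theta_i|>L^{.9}$ are negligible. From now on, let $|\mu|\le L^{.9}$.

If $\tau\le Le^{-z\ell}$, then (3.1) shows that Lemma 3 applies with $b=1+d_0z$. Its error term is $O(M\log K)=O(L\ell)$, with a constant independent of $z$. So (3.4) holds for this event once $z$ is large enough. Fix such a $z$.

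For $\tau\ge Le^{-z\ell}$, the bounds $\alpha\le M/\tau$ and $\log(2+\rho(\theta))\le C\{1+\log_+(L_0/|\theta|)\}$ give

$$\int\alpha\log(2+\rho)\le CM\ell=Le^{-(1+o(1))\ell}.\tag{3.5}$$

A second use of Lemma 3, with $b=1+d_0/20$, now shows that $\tau\le Le^{-\ell/20}$ is negligible. So we may assume that (3.5) holds and that $\tau\ge L^{.9}$. Lemma 3 with $b=1$ then completes the proof of (3.3).

*Counts in intervals.* Let $S$ be an interval, possibly unbounded, and let $|\lambda|\le1/2$. Multiplying $\alpha$ by $e^{\lambda\ell}$ on $LS$ multiplies the integrand in (2.5) by $\exp\{\lambda L\ell\,Q_K(S)\}$. Lemma 3 applies to the new function with $b=1-\lambda1_S$, and by (3.5) its error term is $o(L)$.

For almost every $r$, the derivative of $b\Psi(r/b)$ at $b=1$ is $h(r)$. For $b\ge1/2$, the difference quotients lie in $[0,\Psi(2r)]$. Dominated convergence gives
$$I(1-\lambda1_S)=I-\lambda Q(S)+o(\lambda).$$
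Chernoff's bound with a small $\lambda$ of each sign now gives (3.4) for the event $|Q_K(S)-Q(S)|>\eta$. This proves the theorem for bounded $\psi$.

*Counts in the tails.* We condition on $(\mu,\tau)$ and merge blocks of the partition, a device also used by Yang et al. (2019). Up to factors that do not depend on the partition, a block of size $n$, with mean $\bar y$ and centered sum of squares $\mathrm{SS}$, has posterior weight
$$(n-1)!\,e^{-\mathrm{SS}/2}\int e^{-n(\theta-\bar y)^2/2}\alpha(\theta)\,d\theta .$$

Fix a power of two $x\in[1,\ell]$. Divide the shell $\{xL\le|y|<2xL\}$ into $B_x=2\lceil Lx^{-\kappa}\rceil$ bins of width at most $w=x^{1+\kappa}$. For $y$ in the shell, (3.1) and $\tau\ge L^{.9}$ give
$$|\log\alpha(y+s)-\log\alpha(y)|\le L^{-1/2}(1+s^2)\qquad\text{for all }s.$$
So for $\bar y$ in the shell, the integral above is of exact order $\alpha(\bar y)n^{-1/2}$. Also, $\alpha$ varies by at most a factor of 2 on each bin, and $\alpha\le M/L\le e^{-3\ell/4}$ on the shell.

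Suppose that $j$ blocks, of total size $n$, have their means in the same bin. Merging them increases the sum of squares by at most $nw^2$. The ratio of the weight before merging to the weight after is therefore at most
$$C\sqrt n\,e^{nw^2/2}\,(Ce^{-3\ell/4})^{j-1}\,\frac{\prod_B(|B|-1)!}{(n-1)!}.$$
Multiply this by $e^{\ell(j-1)/2}$ and sum over all partitions of the merged block. Since $\sum_{\mathcal P}\prod_B(|B|-1)!=n!$, the result is at most $e^{Cnw^2}$.

Let $N_x$ be the number of blocks with mean in the shell. Let $E_x$ be the event that these blocks hold at most $C_2L\ell x^{-\nu}$ observations in all. Merging in every bin, we get
$$E\big[e^{\ell(N_x-B_x)/2};E_x\,\big|\,Y,\mu,\tau\big]\le\exp\{CL\ell x^{-\nu}w^2\}=\exp\{CL\ell x^{-\kappa}\}.$$
Take $C_2$ large. By Chebyshev's inequality, with $P_0$-probability tending to one, at most $C_2L\ell x^{-\nu}$ observations satisfy $|Y_i|\ge xL/2$, for every $x$ under consideration. All the events $E_x$ then hold when $\max_i|Y_i-\theta_i|\le L^{.9}$. Thus, outside a negligible event, $N_x\le CLx^{-\kappa}$ for every such $x$, and each $\theta_{(j)}$ is within $L^{.9}$ of its block mean.

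Beyond $\ell L$, we bound the number of blocks by the number of observations, and use
$$E_0\sum_{|Y_i|\ge\ell L/2}|Y_i/L|^\gamma=O(L\ell^{1+\gamma-\nu})=o(L).$$
For each fixed large $X$, it follows that $\int_{|x|>X}|x|^\gamma dQ_K\le CX^{\gamma-\kappa}+o(1)$ outside a negligible event. Truncation of $\psi$ finishes the proof. $\square$

### 3.2 Bayes Factors and the Length of the Run

Define

$$J(d,s)=\int\log\{s^{-1}t_d(x/s)\}\,Q(dx),\qquad J(d)=\sup_{s>0}J(d,s).\tag{3.6}$$

By (2.3), $J(d)$ is finite, except that $J(\infty)=-\infty$ when $\nu\le8$. When it is finite, $J(d,s)$ is strictly concave in $\log s$, and its maximizer $s(d)$ solves

$$\int\frac{z-1}{1+z/d}\,dQ=0,\qquad z=x^2/s^2.\tag{3.7}$$

For $d'>d$, the ratio $(1+z/d)/(1+z/d')$ is strictly increasing in $z$. So at $s=s(d)$ the integral for $d'$ is positive, and $s(d')>s(d)$.

**Theorem 2** *Assume (1.3), fix $M<\infty$, and take $\ell=\log L_0$. For $d\in[d_0,\infty]$ and $d'\in[d_0,\infty)$,*
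$$\frac1L\log\frac{m_{M,d}}{m_{M,d'}}\longrightarrow J(d)-J(d')\qquad\text{in }P_0\text{-probability}.$$
*Suppose also that $J(d)$ is finite, $\eta>0$ and $\beta<1/p$. Then, with $P_0$-probability tending to one, the event $|\tau/L-s(d)|>\eta$ has posterior probability at most $\exp(-K^\beta)$ under $(M,d)$.*

**Proof** For $S\subset(0,\infty)$, let $g_d(S)$ be the prior integral of $L^k\prod_jt_d(\mu,\tau^2)(\theta_{(j)})$ over $\{\tau/L\in S\}$. Put $g_d=g_d((0,\infty))$. Then

$$\frac{m_{M,d'}}{m_{M,d}}=E_{M,d}\Big[\frac{g_{d'}}{g_d}\,\Big|\,Y\Big],\qquad P_{M,d}(\tau/L\in S\mid\theta,Y)=\frac{g_d(S)}{g_d}.\tag{3.8}$$

Let $\gamma=2$ if $\nu>8$, and let $\gamma=\kappa/2$ otherwise. Give finite measures the topology of weak convergence together with convergence of the absolute moment of order $\gamma$. By Theorem 1, the event that $Q_K$ lies outside a given neighborhood of $Q$ is negligible.

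We claim that, for any deterministic sequences $Q_K\to Q$ and $d_K\to d$, and any closed $S\subset(0,\infty)$,

$$\limsup\frac1L\log g_{d_K}(S)\le\sup_{s\in S}J(d,s),\qquad\liminf\frac1L\log g_d\ge J(d).\tag{3.9}$$

Since $k=O(L)$ and $1/\tau^2$ is gamma, the set $|\mu|>L^{.9}$ contributes at most $\exp(CL\log L-cL^{1.8})$. Outside it, $\mu/L\to0$. With $s=\tau/L$, the logarithm of the integrand, divided by $L$, is
$$\int\log\{s^{-1}t_{d_K}((x-\mu/L)/s)\}\,Q_K(dx).$$
This is at most $Q_K(\mathbb R)(C-\log s)$. For $s<1$ and $\delta>0$, (3.1) also bounds it by
$$C_\delta+\log(1/s)\{Q_K(|x|\le\delta)-d_0\,Q_K(|x|>\delta)\}.$$
With $\delta$ small, these bounds tend to $-\infty$ as $s\to\infty$ and as $s\to0$, uniformly in large $K$.

If $s_K\to s\in(0,\infty)$, the integrands are bounded above and converge locally uniformly. The upper limit of the integrals is then at most $J(d,s)$, which proves the first inequality in (3.9). For the second, we may assume that $J(d)$ is finite. Restrict to $|\mu|\le1$ and $|\tau-Ls(d)|\le1$, a set of prior probability at least $L^{-C}$. There the integrands are bounded in absolute value by $C(1+|x|^\gamma)$, so the integrals converge to $J(d)$.

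The topology is metrizable, so the bounds (3.9) hold to any given accuracy, for large $K$, on some neighborhood of $Q$. Restricting the expectation in (3.8) to this neighborhood gives a lower bound for $m_{M,d'}/m_{M,d}$ with the asserted rate. Exchanging $d$ and $d'$ gives the upper bound. The statement about $\tau$ follows from the second identity in (3.8), because $s(d)$ is the unique maximizer. $\square$

The posteriors for different values of $d$ thus put $\tau$ in disjoint ranges. Such a separation defeats importance sampling, as in the general results of Chatterjee and Diaconis (2018).

**Corollary 1** *Assume (1.3), and fix finite $M,M_1,d,d_1$ with $d\ne d_1$. Let $\hat B$ be the average of (1.2) over $n$ steps of any chain that is stationary for the posterior under $(M_1,d_1)$. If $n\le\exp(K^\beta)$ for some $\beta<1/(\nu+1)$, then*
$$\frac{\hat B}{m_{M,d}/m_{M_1,d_1}}\longrightarrow0\qquad\text{in probability}.$$

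**Proof** Let $E=\{|\tau/L-s(d_1)|\le|s(d)-s(d_1)|/2\}$. By Theorem 2 and a union bound, all $n$ states lie in $E$ with probability tending to one. Given the data, the contribution of states in $E$ to the displayed ratio has mean $P_{M,d}(E\mid Y)$. This tends to zero by Theorem 2. $\square$

### 3.3 Estimating the Precision as Well

Let $\mathcal S$ be the set of maximizers of $J$ on the compact space $[d_0,\infty]$. The argument for (3.9), with $Q$ in place of $Q_K$, shows that $J$ is upper semicontinuous. So $\mathcal S$ is nonempty and compact.

**Theorem 3** *Assume (1.3), and suppose that one of the following holds.*

*(i) $M<\infty$ is fixed, and $\hat d$ maximizes $m_{M,d}$ over $[d_0,\infty]$.*

*(ii) $F_0$ is not a $t$ distribution, and $(\hat M,\hat d)$ maximizes $m_{M,d}$ over $[M_0,\infty]\times[d_0,\infty]$.*

*Then every neighborhood of $\mathcal S$ contains $\hat d$ with $P_0$-probability tending to one. In case (ii), $\hat M=K^{1/(\nu+1)}(\log K)^{-1+o_P(1)}$.*

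**Proof** Fix $d^*\in\mathcal S$ and intervals $\mathcal M_K$ satisfying (3.2). The proof of (3.9) applies to any such intervals. So each $d\notin\mathcal S$ has a neighborhood such that $g_{d^*}/g_{d'}\ge e^{cL}$ for all $d'$ in it, when $K$ is large and $Q_K$ is near $Q$. Cover the complement of an open neighborhood of $\mathcal S$ by finitely many of these. By Theorem 1 and (3.8), with probability tending to one, $m_{M,d^*}>m_{M,d'}$ for all $M\in\mathcal M_K$ and all $d'$ in that complement. This proves case (i).

For case (ii), take $\ell=\log\log K$. It suffices to find $C_3$ such that, for every $\epsilon>0$,

$$L_0e^{-(1+\epsilon)\ell}\le\hat M\le C_3L\ell/\log K\tag{3.10}$$

with probability tending to one. Indeed, these intervals satisfy (3.2) when $\epsilon$ tends to zero slowly.

At $M=L_0/\log K$, (3.3) gives $\log R_{M,d}=-(I+o_P(1))L\ell$. Now let $M$ be below the range (3.10). The set $|\mu|>L^{.9}$ contributes at most $e^{-cL^{1.8}}$ to $E_0R_{M,d}$. Outside it, Lemma 3 applies with $b=1+\epsilon$, and its error term is $o(L\ell)$. Since $I(1+\epsilon)>I$, the grid argument excludes all these $M$.

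For $M$ above the range, we construct an event $G$ for the data with $P_0(G)\to1$, whose probability under model (1.1) is uniformly at most $e^{-2IL\ell}$. That probability equals $E_0[R_{M,d};G]$, so the grid argument then excludes these $M$ too. We condition on $(\mu,\tau)$ with $|\mu|\le L^{.9}$, and take $G=G_1\cap G_2\cap G_3$, with one event for each of three cases.

*Case $M\ge L_0\log K$.* There is an $\eta\in(0,1)$ such that every $t_d(\mu,\tau^2)*\phi$ is at Kolmogorov distance more than $3\eta$ from $f$. Otherwise Lévy's continuity theorem and the convergence of types theorem would make $F_0$ a $t$ or a normal distribution. Let $G_1$ be the event that the empirical distribution function of the data is uniformly within $\eta$ of the true one.

Write $F$ as a normalized gamma process. If $|\psi|\le1$ and $\int\psi\,\alpha=0$, Chernoff's bound gives
$$P\Big(\int\psi\,dF>\eta\Big)\le\exp\Big\{-\int\alpha\log\big(1-\tfrac\eta8(\psi-\eta)\big)\Big\}\le e^{-M\eta^2/16}.$$
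Choose $y$ at which the two distribution functions differ by at least $3\eta$. Apply the bound to the centered versions of $\pm\Phi(y-\theta)$, where $\Phi$ is the normal distribution function. Then apply Hoeffding's inequality given $F$. The model probability of $G_1$ is at most $Ce^{-c\min(M,K)}$, and this includes $M=\infty$.

*Case $M<L_0\log K$ and $\tau\ge L_0^{1/2}$.* Let $G_2$ be the event that at most $KL_0^{-1/4}$ observations satisfy $|Y_i|>L_0^{1/4}$. Markov's inequality gives $P_0(G_2)\to1$. Under the model, $F(|\theta|>L_0^{1/4})$ is stochastically at least $\mathrm{Beta}(M/2,M/2)$. So it is below $4L_0^{-1/4}$ with probability at most $(16L_0^{-1/4})^{M/2}$. When it is not, $G_2$ has conditional probability at most $\exp(-KL_0^{-1/4}/4)$. The first bound is at most $e^{-cC_3L\ell}$, with $c$ independent of $C_3$, so a large $C_3$ suffices.

*Case $M<L_0\log K$ and $\tau<L_0^{1/2}$.* Let $G_3$ be the event that at least $c_3L_0$ of the unit cells in $[L_0,2L_0]$ contain an observation. On this interval $\rho\asymp1$, and the occupancy indicators are negatively correlated. So $P_0(G_3)\to1$ for small $c_3$.

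Under the model, the number of distinct values above $L_0/2$ is a sum of independent Bernoulli variables. By (3.1), its mean is at most $CL_0^{1-d_0/2}\log^2K$. It therefore exceeds $L_0(\log K)^{-3/4}$ with probability at most $\exp\{-cL_0(\log K)^{1/4}\}$.

If it does not, only $o(L_0)$ cells lie within $(\log K)^{2/3}$ of a distinct value. Then $G_3$ requires at least $c_3L_0/2$ of the $K$ normal errors to exceed $(\log K)^{2/3}$ in absolute value. This has probability at most $e^{-L_0\log K}$. Both bounds suffice, because $L\ell\le L_0\log\log K$. $\square$

## 4 Illustration: Which Degrees of Freedom Are Selected

We do not have $h$ in closed form, but Lemma 1 gives enough information to separate $\mathcal S$ from $\nu$.

**Theorem 4** *(a) If $2<\nu<8$, then $J$ is strictly decreasing on $[\,2(\nu-2)/(8-\nu),\infty]$.*

*(b) For all sufficiently large $\nu$, $J(\infty)>J(\nu)$.*

*(c) There are at most finitely many $\nu>2$ for which $\nu\in\mathcal S$.*

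**Proof** Let $\bar Q=Q/Q(\mathbb R)$. For finite $d$, put
$$a=d\,s(d)^2,\qquad U=\frac{x^2}{a+x^2},\qquad V=-\log(1-U).$$
Equation (3.7) says that $\int U\,d\bar Q=1/(d+1)$. Differentiating (3.6) in $d$ with $a$ held fixed gives

$$\frac{2J'(d)}{Q(\mathbb R)}=D(d)-\int V\,d\bar Q,\qquad D(d)=\frac{\Gamma'}{\Gamma}\Big(\frac{d+1}2\Big)-\frac{\Gamma'}{\Gamma}\Big(\frac d2\Big)=\int_0^1\frac{2y^{d-1}}{1+y}\,dy.\tag{4.1}$$

Since $2/(1+y)\le2-y$ on $[0,1]$, we have $(d+1)D(d)\le1+2/d$.

(a) Here $0<\kappa<2$. Put $\chi=V-(2/\kappa)U$. We claim that $\int\chi\,dQ\ge0$.

For $x>0$, let $g(x)=\Psi(x^{-p})$. The density of $Q$ equals $g+xg'/p$ almost everywhere. Integration by parts, in which the boundary terms vanish by Lemma 1, gives
$$\int_0^\infty\chi\,dQ=\frac1p\int_0^\infty g\,\omega\,dx,\qquad\omega=\nu\chi-x\chi'=U\Big\{\frac{\nu V}U-2-\frac2\kappa(\nu-2+2U)\Big\}.$$
The expression in braces is convex in $U$. It equals $(\nu-2)(1-2/\kappa)<0$ at $U=0$, and it tends to infinity as $U\to1$. So $\omega$ changes sign exactly once, from negative to positive.

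Since $xV'=2U$, integration by parts also gives $\int_0^\infty x^{-1-\kappa}\chi\,dx=0$, and hence $\int_0^\infty x^{-1-\kappa}\omega\,dx=0$. By Lemma 1(a), $x^{1+\kappa}g(x)$ is nondecreasing. Therefore $\int_0^\infty g\,\omega\,dx\ge0$, which proves the claim.

Now (4.1) yields
$$\frac{2(d+1)J'(d)}{Q(\mathbb R)}\le1+\frac2d-\frac2\kappa.$$
The right side is negative when $d>2\kappa/(2-\kappa)=2(\nu-2)/(8-\nu)$. Finally, $J(\infty)=-\infty$.

(b) By (2.3), as $\nu\to\infty$,
$$p^{-1/2}h(|x|^{-p})\longrightarrow\frac1{2\pi}\{\log_+(1/|x|)\}^{1/2}.$$
For $p\ge24$, the left side is at most $C\{1+\log_+(1/|x|)\}^{1/2}\min(1,|x|^{-8})$. So the absolute moment of $\bar Q$ of order $j\le6$ tends to $(j+1)^{-3/2}$. By (3.7), $s(\nu)^2\to3^{-3/2}$.

Uniformly in $x$,
$$\log\frac{t_\nu(x)}{\phi(x)}=\frac{x^4-2x^2-1}{4\nu}+O\Big(\frac{1+x^6}{\nu^2}\Big).$$
Consequently,
$$J(\nu)-J(\infty)\le J(\nu,s(\nu))-J(\infty,s(\nu))=\frac{Q(\mathbb R)}{4\nu}\Big\{\frac{27}{5^{3/2}}-3+o(1)\Big\}.$$
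This is negative for large $\nu$, since $27/5^{3/2}<2.42$.

(c) Let $G(\nu)$ be the value of (4.1) at $d=\nu$. It vanishes whenever $\nu\in\mathcal S$. We show that $G$ is real analytic on $(2,\infty)$.

Substitute $x=e^{-t/p}$. The integrals against $Q$ become integrals over $t\in\mathbb R$ against $(2/p)h(e^t)e^{-t/p}dt$. Also $V=\log(1+e^\zeta)$ and $U=dV/d\zeta$, where $\zeta=-2t/p-\log a$.

Let $(p,\log a)$ vary in a small complex neighborhood of a real point with $p>3$. Then $\zeta$ stays in the region $|\operatorname{Im}\zeta|<1+|\operatorname{Re}\zeta|$ for all real $t$. In this region $\log(1+e^\zeta)$ has an analytic branch with bounded derivative. By (2.3), the integrals converge locally uniformly, so they are analytic in $(p,\log a)$.

The integral $\int U\,d\bar Q$ has a negative derivative in $\log a$. So the equation $\int U\,d\bar Q=1/p$ determines $a$ as an analytic function of $p$, and $G$ is analytic.

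The proof of (a) shows that $G<0$ on $(2,6]$. By (b), $\nu\notin\mathcal S$ for $\nu$ beyond some $\nu_1$. On $[6,\nu_1]$, the nonzero analytic function $G$ has finitely many zeros. $\square$

For a concrete example, let $F_0$ be a $t_3$ distribution, the family that Doss and Hobert selected for their aspirin data. For every fixed finite $M$ and every $\epsilon>0$,
$$P_0(\hat d\le2/5+\epsilon)\longrightarrow1.$$
The Bayes factor for Cauchy centering against the true $t_3$ centering is $\exp\{(c+o_P(1))(K/\log K)^{1/4}\}$, for a constant $c>0$.

Now alter the $t_3$ distribution on a bounded interval, by as little as one likes. Joint maximization then selects $\hat M=K^{1/4}(\log K)^{-1+o_P(1)}$, and again $\hat d\le2/5+o_P(1)$. The true effects have a finite variance, while the selected centering distribution has no mean.

## 5 Discussion

Doss and Hobert do not claim that their choice of $d$ in the Dirichlet model is consistent, and their geometric ergodicity theorem for the parametric model is unaffected. Our results limit two natural extensions of their work.

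The first would read the selected $d$ as a description of the random effects. Under the assumptions of Theorem 3, $\hat d$ describes the atoms that most cheaply approximate the data. Far from the center, the intensity of those atoms is proportional to the cube root of the intensity of the observations.

The second would make the estimated Bayes factors reliable by proving fast convergence for the Dirichlet chains, whose theory Doss and Hobert raise as a problem. Corollary 1 applies even to independent posterior draws. So under (1.3), no mixing theorem can make the estimate based on (1.2) accurate with a run length polynomial in $K$.

We have assumed equal study variances and $\nu>2$. We do not treat joint maximization when $F_0$ is exactly a $t$, and we do not know whether the exceptional set in Theorem 4(c) is empty. The results concern the hyperparameters, and they do not show that the predictive distribution is inconsistent. Finally, the limits require $\log K$ or $\log\log K$ to be large, so they give no numerical conclusion for a meta-analysis of fifteen studies.
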